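# A SHARP THRESHOLD FOR ESTIMATING A PERIODIC POISSON INTENSITY AND ITS DERIVATIVES UNDER A LINEAR TREND WHEN THE PERIOD IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract.** One realization of a Poisson process with intensity $\lambda_c(t)+at$ is observed on $[0,n]$. The slope $a>0$, the nonconstant periodic function $\lambda_c\ge0$ and its period are unknown. Let $\gamma=\sigma^2/(2a)$, where $\sigma^2$ is the variance of $\lambda_c$ over one period. If $\gamma>1$, we estimate the period with error at most $n^{-1+o(1)}$. Kernel-type estimators of $\lambda_c$ and its derivatives, at a point where $\lambda_c$ is smooth enough, then have the same normal limit as for a known period. If $\gamma<1$, every estimator of the period is inconsistent for almost every period, even when everything else is known. If $\gamma=1$, the period can be estimated consistently for all shapes of Sobolev smoothness $\alpha$ if and only if $\alpha\ge1/2$. For Lipschitz shapes with $\gamma=1$, the best limiting probability of an error at most $n^{-x}$, averaged over an interval of periods, is $\frac2\pi\arccos\sqrt x$ for $0<x<1$.

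*Mathematics Subject Classification:* 60G55, 62G05, 62G20, 60G30.

*Keywords and Phrases:* periodic Poisson process, linear trend, unknown period, derivative estimation, phase transition, arcsine law.

## 1. Introduction

Let $N$ be a Poisson process on $[0,\infty)$ with intensity
$$\lambda(t)=\lambda_c(t)+at,\qquad \lambda_c(t)=f(t/\tau).\tag{1.1}$$
Here $a,\tau>0$, and $f$ is a *shape*: a nonnegative, locally integrable, nonconstant function on $\mathbf R$ with least period 1, null sets being ignored. None of $a,\tau,f$ is known. The data are one realization on $[0,n]$, and $n\to\infty$ through the integers.

Mangku, Syamsuri and Herniwati [12] estimated $\lambda_c'$ and $\lambda_c''$ when $a=0$ and $\tau$ is known. Their construction comes from Helmers and Mangku [6], who studied (1.1) with $\tau$ known. Without a trend, the period can be estimated [1], [5], and a sufficiently accurate estimate can be inserted into a kernel estimator [7], [8]. We ask whether this remains possible under (1.1).

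The answer depends on
$$\gamma=\frac{\sigma^2}{2a}\in(0,\infty],\qquad \sigma^2=\int_0^1(f-\theta)^2,\qquad \theta=\int_0^1f.\tag{1.2}$$
Informally, the cycle supplies about $\gamma\log n$ units of Kullback–Leibler information, while about $n$ periods have to be told apart. We prove that the transition occurs at $\gamma=1$. At that point, Brownian fluctuations of the information compete with the cost of learning the shape. This produces a second transition, at smoothness $1/2$, and an arcsine law for the attainable accuracy.

The closest earlier results concern sinusoids in additive noise. Karabash and Prestin [10] use Fourier sums with weights $1/t$ to recover finitely many sinusoids from independent symmetric noise of variance $O(t^\rho)$, $\rho<1$. Model (1.1) corresponds to $\rho=1$. Lev, Peled and Peres [11, Theorem 1.3] treat one sinusoid with known nonincreasing amplitudes in Gaussian noise. They place the transition between two constant multiples of $\log n$ in signal energy. For amplitudes $ct^{-1/2}$, the averaged likelihood ratio in that problem is a Gaussian multiplicative chaos, whose threshold is due to Kahane [9]; see also Shamov [15].

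We borrow two techniques. One is the truncated second moment method, as in Berestycki [2]. The other is pooling the periodogram over harmonics, as in Golubev [4] and Castillo [3]; Serra [14] gives a recent account of that theory for stationary noise. We know of no earlier consistent period estimator for (1.1), or of earlier versions of Theorems 2.4 and 2.5.

Throughout, $\nu=1/\tau$, $\chi(x)=\exp(2\pi\sqrt{-1}\,x)$ and $c_k=\int_0^1f(x)\chi(-kx)\,dx$. Thus $a\gamma=\sum_{k\ge1}|c_k|^2$ and $\gcd\{k\ge1:c_k\ne0\}=1$. We write $f\in H^\alpha$ if $\sum_{k\ge1}k^{2\alpha}|c_k|^2<\infty$. Consistency means convergence in probability.

## 2. The estimators and main results

Fix $\kappa\in(1/3,1/2]$. For an integer $j\ge2$, called a *stage*, put
$$b=\lceil j^\kappa\rceil,\qquad j_i=\lceil j^{1/i}\rceil\ \ (i=3,4,5),\qquad \delta_j=e^{-j_3/2},\qquad \hat a_j=2e^{-2j}N([0,e^j]).$$
Define
$$X_j(\omega;p,q)=\int_{e^p}^{e^q}\frac{\chi(-\omega t)}{t}\big(N(dt)-\hat a_jt\,dt\big),$$
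$$R_j(u)=\Big(\sum_{k=1}^{b-1}w_k|X_j(ku;j_3,j)|^2\Big)^{1/2},\qquad w_k=1-\frac{k^2}{b^2}.\tag{2.1}$$
Each stage has three steps. Ties are resolved by taking the smallest value.

1. *Detection.* Let $u_j$ maximize $R_j$ on $[1/j,j]$. The stage is *active* if $R_j(u_j)>\sqrt{\hat a_j}\,(j+3b)$.
2. *Finding the fundamental.* Let $\mathcal A_j$ be the set of positive fractions $\rho$, with numerator and denominator at most $j^2$, such that $|X_j(\rho u_j;j_5,j_4)|>j^{1/6}$. Let $\rho_j$ be the positive generator of the additive group generated by $\mathcal A_j$, or 1 if $\mathcal A_j$ is empty.
3. *Refinement.* Let $\hat\nu_j$ maximize $R_j$ on $[\rho_ju_j-\delta_j,\rho_ju_j+\delta_j]$. Put $\Delta_j=R_j(\hat\nu_j)-j\sqrt{\hat a_j}$.

Let $\ell=\lfloor\log n\rfloor$, let $J$ maximize $\Delta_j$ over the active stages $j\le\ell$, and set
$$\hat\tau_n=1/\hat\nu_J.\tag{2.2}$$
If this does not define a positive number, set $\hat\tau_n=1$ and $J=2$. The tuning is chosen for the proofs, not for finite samples.

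**Theorem 2.1. (The period above the threshold)** *If $\gamma>1$, there is a constant $C$ such that, almost surely for all large $n$,*
$$|\hat\tau_n-\tau|\le n^{-1}\exp\big(C(\log n)^{3/4}\big).$$

For Lipschitz $f$, periods that are $o(1/n)$ apart cannot be distinguished, by (8.2) below. The exponent $-1$ therefore cannot be improved locally uniformly in $\tau$. In the same sense, the plug-in condition $n|\hat\tau_n-\tau|/h_n\to0$ of [7] is unattainable. We avoid it by shortening the window of the kernel estimator.

Fix an integer $r\ge0$ and a point $s$, and assume:

**(K)** The kernel $K$ is Lipschitz with compact support, $\int x^iK(x)dx=0$ for $0\le i<r$, and $\int x^rK(x)dx=r!$. The function $\lambda_c$ has a finite $r$-th derivative at $s$, and is continuous at $s$ if $r=0$.

The difference estimators of [12] correspond to the kernels $\frac12[K_0(x-1)-K_0(x+1)]$ and $\frac14[K_0(x-2)+K_0(x+2)-2K_0(x)]$. These qualify when $K_0$ is a symmetric Lipschitz density with compact support. Put
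$$\Psi_T(t)=\frac{T}{h^{r+1}}\sum_{k\in\mathbf Z}K\Big(\frac{t-s-kT}{h}\Big),\qquad
\Lambda(T;j,m,h)=\frac1{\log m}\int_1^m\frac{\Psi_T(t)}t\big(N(dt)-\hat a_jt\,dt\big).$$
Our estimator is $\hat\lambda^{(r)}_n(s)=\Lambda(\hat\tau_n;\ell,m_n,h_n)$, where $m_n=n\exp(-(\log n)^{4/5})$.

**Theorem 2.2. (The intensity and its derivatives above the threshold)** *Assume $\gamma>1$, (K), $h_n\downarrow0$ and $h_n^{2r+1}\log n\to\infty$. Then $\hat\lambda_n^{(r)}(s)$ is consistent for $\lambda_c^{(r)}(s)$, and*
$$\sqrt{h_n^{2r+1}\log n}\,\Big(\hat\lambda_n^{(r)}(s)-h_n^{-r}\!\int K(x)\lambda_c(s+h_nx)\,dx\Big)\xrightarrow{d}\mathcal N\Big(0,\ a\tau\!\int K^2\Big).$$
*The estimator that uses the true $\tau$, the true $a$ and $m=n$ has the same limit.*

Let $\mathbf P_0$ be the law, on all of $[0,\infty)$, of the process with intensity $\lambda_0(t)=\theta+at$.

**Theorem 2.3. (Impossibility below the threshold)** *Fix $a$ and $f$ with $\gamma<1$. If $\tau$ is drawn from any probability density, the law of the entire realization is equivalent to $\mathbf P_0$. Moreover, the following hold even for estimators that depend on $a$ and $f$.*

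(i) *Every estimator of $\tau$ is inconsistent for almost every $\tau$.*

(ii) *Suppose that an estimator of $\lambda_c^{(r)}(s)$ is consistent when $\lambda_c\equiv\theta$. For almost every $\tau$, its only possible limit in probability is $\theta$ if $r=0$, and $0$ if $r\ge1$.*

For $f(x)=\theta+A\cos2\pi x$ the threshold is $|A|=2\sqrt a$. A general cycle can be recoverable although each of its harmonics, taken alone, is below the threshold.

**Theorem 2.4. (The critical smoothness)** *Let $\gamma=1$.*

(i) *If $f\in H^{1/2}$ and $\kappa=1/2$, then $\hat\tau_n\to\tau$ almost surely. Under (K), also $\Lambda(\hat\tau_n;J,e^{J_4},1/\log J)\to\lambda_c^{(r)}(s)$ almost surely.*

(ii) *For every $a>0$ and $0\le\alpha<1/2$, there is a probability distribution on bounded shapes in $H^\alpha$ with $\gamma=1$ such that every estimator of $\tau$ is inconsistent for almost every pair $(\tau,f)$.*

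**Theorem 2.5. (An arcsine law for the critical accuracy)** *Let $\gamma=1$, let $f$ be Lipschitz, and let $0<x<1$.*

(i) *If $\kappa<1/2$, then for every $\tau$,*
$$\liminf_{n\to\infty}\mathbf P_\tau\big(|\hat\tau_n-\tau|\le n^{-x}\big)\ge\tfrac2\pi\arccos\sqrt x.$$

(ii) *For any estimators $T_n$, even depending on $a$ and $f$, and any $0<\tau_1<\tau_2$,*
$$\limsup_{n\to\infty}\frac1{\tau_2-\tau_1}\int_{\tau_1}^{\tau_2}\mathbf P_\tau\big(|T_n-\tau|\le n^{-x}\big)\,d\tau\le\tfrac2\pi\arccos\sqrt x.$$

The last result measures how much prior knowledge of $\tau$ is needed below the threshold. Here $\dim$ denotes Hausdorff dimension.

**Theorem 2.6. (Partly known periods)**

(i) *Fix $a$ and $f$ with $\gamma<1$ and $f\in H^\alpha$ for some $\alpha>0$. The set of periods at which a given estimator of $\tau$ is consistent has dimension at most $\gamma$.*

(ii) *If $E\subset(0,\infty)$ and $\dim E<d\le1$, there is an estimator, depending only on $E$ and $d$, that converges almost surely to $\tau$ whenever $\tau\in E$ and $\gamma>d$.*

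## 3. Some technical lemmas

Constants $C,c>0$ are nonrandom, may depend on the fixed parameters, and may change between lines. *Eventually* means almost surely for all large $j$.

Put $M(dt)=N(dt)-\lambda(t)dt$. For real $\varphi$ with bounded support and $|\varphi|\le B$, we use the exponential formula and Bernstein's inequality:
$$\mathbf Ee^{\int\varphi\,dM}=e^{\int(e^\varphi-1-\varphi)\lambda},\qquad
\mathbf P\Big(\Big|\int\varphi\,dM\Big|>y\Big)\le2\exp\Big(-\frac{y^2}{2\int\varphi^2\lambda+2By/3}\Big).\tag{3.1}$$
The first formula also shows that such integrals are asymptotically normal when $B^2=o(\int\varphi^2\lambda)$. Complex integrals are split into real and imaginary parts.

Let $D(\omega;p,q)$ and $Z(\omega;p,q)$ be the integrals of $\chi(-\omega t)/t$ over $(e^p,e^q]$ against $\lambda_c(t)dt$ and $M(dt)$, respectively. Here $p,q$ are always integers. Then
$$X_j=D+Z+(a-\hat a_j)\int_{e^p}^{e^q}\chi(-\omega t)\,dt.\tag{3.2}$$
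At stage $j$, write $\mathbf Z(u;p,q)=(Z(ku;p,q))_{1\le k<b}$. Define $\mathbf X$ and $\mathbf D$ likewise, and put $\mathbf c=(c_k)_{1\le k<b}$. These vectors carry the inner product $\langle z,z'\rangle=\sum w_kz_k\bar z_k'$ and its norm $\|\cdot\|$.

**Lemma 3.1. (The deterministic part)** *If $\varphi$ is locally integrable with period $T$, and $0<A<B$, then*
$$\Big|\int_A^B\frac{\varphi(t)}t\,dt-\frac{\log(B/A)}T\int_0^T\varphi\Big|\le\frac4A\int_0^T|\varphi|.\tag{3.3}$$
*For $0\le p<q$ and $k\in\mathbf Z$,*
$$|D(\omega;p,q)|\le C\min\Big(q-p,\ \frac{e^{-p}}{\operatorname{dist}(\omega,\nu\mathbf Z)}\Big),\qquad |D(k\nu;p,q)-c_k(q-p)|\le Ce^{-p}.$$

**Proof:** If a function has a primitive bounded by $B_0$, integration by parts bounds its integral against $dt/t$ over $[A,B]$ by $2B_0/A$. Applying this to $\varphi$ minus its mean gives (3.3). The bound $C(q-p)$ and the last assertion follow from (3.3).

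The primitive of $\chi(-\omega t)\lambda_c(t)$ is a geometric sum with ratio $\chi(-\omega\tau)$, plus an incomplete period. It is therefore bounded by $\theta\tau(1+1/|\sin\pi\omega\tau|)$. This gives the remaining bound. ∎

**Lemma 3.2. (Rough bounds on the noise)** *Eventually:*

(i) $|\hat a_j-a|\le je^{-j}$;

(ii) *$|\partial_\omega Z(\omega;p,q)|+|\partial_\omega X_j(\omega;p,q)|\le Cje^q$ whenever $|\omega|\le j^4$ and $j_5\le p<q\le j$;*

(iii) *$|Z(\rho\nu;j_5,j_4)|\le\frac12j^{1/6}$ for all positive fractions $\rho$ with numerator and denominator at most $j^4$.*

**Proof:** The bias and standard deviation of $\hat a_j$ are $O(e^{-j})$. Chebyshev's inequality and the Borel–Cantelli lemma give (i). In particular, $N([0,e^q])\le Ce^{2q}$ for all large $q$.

For (ii), $|\partial_\omega Z|=2\pi|F(\omega)|$, where $F(\omega)=\int_{e^p}^{e^q}\chi(-\omega t)M(dt)$. By (3.1), $\mathbf P(|F(\omega)|>je^q)\le4e^{-cj^2}$. This is summable in $j$ after a union bound over $p,q$ and a grid of mesh $e^{-2q}$ in $[-j^4,j^4]$. Since $|F'|\le Ce^{3q}$, the bound extends between grid points. The derivatives of the other two terms of (3.2) are $O(e^q)$ and $O(je^{2q-j})$.

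In (iii) the variance is $O(j^{1/4})$. Each of the at most $j^8$ exceptional events thus has probability at most $4\exp(-cj^{1/12})$. ∎

By (i), the last term of (3.2) is eventually at most $j^2e^{-j}$ when $|\omega|\ge1/j$. We absorb it into error terms below.

**Lemma 3.3. (A sharp bound on the noise)** *For each $j$, let $\mathcal U_j$ be a nonrandom family of at most $j^2$ nonempty subsets of $[1/j,j]$. Let $n_q(U)$ be the least number of closed intervals of length $e^{-q}$ that cover $U$. Eventually, for all $U\in\mathcal U_j$ and $j_3\le p<q\le j$,*
$$\sup_{u\in U}\|\mathbf Z(u;p,q)\|\le\sqrt{a(q-p)\big(\log n_q(U)+3b\big)}+1.$$

**Proof:** Fix $u,p,q$ and put $\zeta_k=\sqrt{w_k}\,Z(ku;p,q)/\sqrt{a(q-p)}$. Let $\xi\in\mathbf C^{b-1}$ have Euclidean norm $|\xi|\le j$. Then $2\operatorname{Re}\sum\zeta_k\bar\xi_k=\int\varphi\,dM$, where on $(e^p,e^q]$
$$\varphi(t)=\frac{2\operatorname{Re}\sum_k\sqrt{w_k}\,\bar\xi_k\chi(-kut)}{t\sqrt{a(q-p)}},\qquad|\varphi(t)|\le\frac{Cj^2}t.$$
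The oscillating terms of $\varphi^2$ have frequencies of modulus at least $1/j$. Hence
$$\tfrac12\int\varphi^2(t)\,at\,dt=\sum w_k|\xi_k|^2+O(j^5e^{-j_3}).$$
Both $\int\varphi^2\lambda_c$ and $\int|\varphi|^3\lambda$ are $O(j^6e^{-j_3})$. For large $j$, (3.1) therefore gives
$$\mathbf E\exp\Big(2\operatorname{Re}\sum\zeta_k\bar\xi_k\Big)\le2\exp\Big(\sum w_k|\xi_k|^2\Big).$$

Let $F(\zeta)$ be the integral of $\exp(2\operatorname{Re}\sum\zeta_k\bar\xi_k)$ over $|\xi|\le j$ against the Gaussian density $\pi^{1-b}e^{-|\xi|^2}$. Then
$$\mathbf EF(\zeta)\le2\prod_{k<b}(1-w_k)^{-1}=2(b^b/b!)^2\le2e^{2b}.$$
The function $F$ is radial and convex, so it is nondecreasing in $|\zeta|$. Completing the square gives $F(\zeta)=e^{|\zeta|^2}\Pr(|\xi+\zeta|\le j)$ for Gaussian $\xi$. This is at least $\frac12e^{|\zeta|^2}$ when $|\zeta|\le j/2$. By Markov's inequality,
$$\mathbf P(|\zeta|^2\ge y)\le4e^{2b-y}\qquad(0\le y\le j^2/4).$$

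Take $y=\log n_q(U)+3b$, which is allowed since $n_q(U)\le je^j$. Apply the bound on a $j^{-2}e^{-q}$-net of $U$ with at most $j^2n_q(U)$ points. The total exceptional probability at stage $j$ is at most $4j^6e^{-b}$, which is summable. By Lemma 3.2(ii), passing from the net to $U$ costs $O(b^{3/2}/j)=o(1)$. ∎

Until Section 9, the family $\mathcal U_j$ consists of $[1/j,j]$, of $\{\nu\}$, and of the sets $[\nu-e^{-i},\nu+e^{-i}]\cap[1/j,j]$ for $0\le i\le j$.

## 4. Proof of Theorem 2.1

The proof rests on two lemmas, both valid for every $\gamma$.

**Lemma 4.1. (Active stages find the fundamental frequency)** *Eventually, every active stage satisfies $|\rho_ju_j-\nu|\le\delta_j$.*

**Proof:** Lemma 3.3 bounds $\|\mathbf Z(u;j_3,j)\|$ by $\sqrt a(j+2b)$ on $[1/j,j]$. At a large active stage, therefore,
$$R_j(u_j)\ge\|\mathbf Z(u_j;j_3,j)\|+1.\tag{4.1}$$
The rest of the proof uses only (4.1) and $u_j\in[1/j,j]$.

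If $\operatorname{dist}(ku_j,\nu\mathbf Z)>\delta_j$ for all $1\le k<b$, then Lemma 3.1 gives $\|\mathbf D(u_j;j_3,j)\|\le C\sqrt b\,\delta_j\to0$. This contradicts (4.1). Hence $|ku_j-k'\nu|\le\delta_j$ for some $1\le k<b$ and some integer $k'$. For large $j$ we have $1\le k'\le j^2$.

For a fraction $\rho$ examined in Step 2, put $\rho'=\rho k'/k$. Its numerator and denominator are at most $j^4$, and $|\rho u_j-\rho'\nu|\le j^2\delta_j$. Since $j^3\delta_je^{j_4}\to0$, Lemma 3.2 gives, uniformly in $\rho$,
$$|X_j(\rho u_j;j_5,j_4)-D(\rho'\nu;j_5,j_4)|\le\tfrac12j^{1/6}+o(1).$$
If $\rho'$ is not an integer, then $D=O(j^4e^{-j_5})$, so $\rho\notin\mathcal A_j$.

Now fix finitely many positive indices $k_0$ with $c_{k_0}\ne0$ and greatest common divisor 1. For large $j$, each fraction $\rho=k_0k/k'$ is examined. It belongs to $\mathcal A_j$ because $|D|\sim|c_{k_0}|j^{1/4}$.

Thus $(k'/k)\mathcal A_j$ is a set of integers generating $\mathbf Z$. Hence $\rho_j=k/k'$, which proves the lemma. ∎

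Put $S_j=\|\mathbf c\|$. Then $S_j\uparrow\sqrt{a\gamma}$ and $S_j\le\theta\sqrt b$. Let $g_j(x)=2\operatorname{Re}\sum_{k=1}^{b-1}w_kc_k\chi(kx)$. For large $j$ and $j_3\le p\le j$, define
$$V_j(p)=\operatorname{Re}\langle\mathbf Z(\nu;j_3,p),\mathbf c\rangle=\frac12\int_{e^{j_3}}^{e^p}\frac{g_j(\nu t)}t\,M(dt),$$
$$\Phi_j(p)=S_j(p-j_3)-\sqrt a\,p+V_j(p)/S_j.$$
Lemma 3.3 gives $\|\mathbf Z(\nu;j_3,p)\|^2\le C(p-j_3)b$. Hence, eventually and uniformly in $p$,
$$\Phi_j(p)=(S_j-\sqrt a)p+O(j^{3/4}).\tag{4.2}$$

**Lemma 4.2. (The score controls the accuracy)** *Eventually $R_j(\nu)=\sqrt a\,j+\Phi_j(j)+O(b)$. In particular, stage $j$ is active if $\Phi_j(j)\ge Cb$. For every large active stage there is an integer $p_j\in[j_3,j]$ such that*
$$|\hat\nu_j-\nu|\le e^{j_3-p_j},\qquad \Phi_j(j)-Cb\le\Delta_j\le\Phi_j(p_j)+Cb.\tag{4.3}$$

**Proof:** By Lemma 3.1, $\mathbf X(\nu;j_3,p)=(p-j_3)\mathbf c+\mathbf Z(\nu;j_3,p)+o(1)$ in norm. For $v\ne0$,
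$$0\le\|v+z\|-\|v\|-\frac{\operatorname{Re}\langle z,v\rangle}{\|v\|}\le\frac{\|z\|^2}{2\|v\|}.$$
It follows that
$$\|\mathbf X(\nu;j_3,p)\|=\sqrt a\,p+\Phi_j(p)+O(b).\tag{4.4}$$
This also holds for $p=j_3$, since $j_3\le b$. Taking $p=j$ proves the first assertion. At an active stage, Lemma 4.1 puts $\nu$ in the interval of Step 3. This gives the lower bound on $\Delta_j$.

For the upper bound write $u=\hat\nu_j$, so that $|u-\nu|\le2\delta_j$. Let $i$ be the largest integer in $[0,j]$ with $|u-\nu|\le e^{-i}$. Put
$$p=\max(j_3,\ i-\lceil3\log j\rceil),\qquad q=\max(j_3,i).$$
We split $\mathbf X(u;j_3,j)$ at $p$ and $q$, and bound the nonempty pieces.

* If $p>j_3$, Lemma 3.2(ii) gives $\|\mathbf X(u;j_3,p)-\mathbf X(\nu;j_3,p)\|\le Cb^{3/2}je^{p-i}=o(1)$.
* If $q>p$, then $q=i$ and $q-p=O(\log j)$. Lemmas 3.1 and 3.3 give $\|\mathbf X(u;p,q)\|=O(\sqrt b\log j)=O(b)$.
* If $j>q$, then $i<j$, so $\operatorname{dist}(ku,\nu\mathbf Z)=k|u-\nu|>e^{-i-1}$ for $1\le k<b$. Thus $\|\mathbf D(u;q,j)\|\le C\sqrt b$. Since $p\le i+j_3$, Lemma 3.3 gives
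$$\|\mathbf Z(u;q,j)\|\le\sqrt{a(j-q)(j-i+1+3b)}+1\le\sqrt a(j-p)+Cb.$$

Adding these bounds and using (4.4), we obtain $R_j(u)\le\sqrt a\,j+\Phi_j(p)+Cb$. Since $e^{-i}\le e^{j_3-p}$, we may take $p_j=p$. ∎

Now let $\gamma>1$. Then $S_j-\sqrt a\ge c$ for large $j$. By (4.2) and Lemma 4.2, all large stages are active and $\Delta_j\to\infty$, so $J\to\infty$. From $\Delta_J\ge\Delta_\ell$ and $S_J\le S_\ell$ we get
$$(S_\ell-\sqrt a)(\ell-p_J)\le C\ell^{3/4}.$$
By (4.3), $|\hat\nu_J-\nu|\le\exp(-\ell+C\ell^{3/4})$. This proves Theorem 2.1. ∎

## 5. Proof of Theorem 2.2

Let $\Lambda^\circ(T)$ be $\Lambda(T;j,m,h)$ with $a$ in place of $\hat a_j$:
$$\Lambda^\circ(T)=\frac1{\log m}\int_1^m\frac{\Psi_T(t)}t\big(M(dt)+\lambda_c(t)dt\big).$$
Since $\lambda_c$ is bounded near $s$, (3.3) gives, as $h\to0$ and $m\to\infty$,
$$\mathbf E\Lambda^\circ(\tau)=h^{-r}\int K(x)\lambda_c(s+hx)\,dx+O\Big(\frac1{h^r\log m}\Big),\tag{5.1}$$
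$$\operatorname{Var}\Lambda^\circ(\tau)=\frac1{(\log m)^2}\int_1^m\frac{\Psi_\tau^2(t)\lambda(t)}{t^2}\,dt\sim\frac{a\tau\int K^2}{h^{2r+1}\log m}.\tag{5.2}$$
By Taylor's formula and (K), the main term of (5.1) tends to $\lambda_c^{(r)}(s)$.

Take $h=h_n$ and $\log m\sim\log n$. The remainder in (5.1) is negligible compared with the standard deviation. So is the supremum $O(h^{-r-1}/\log m)$ of the integrand. Both conclusions of the theorem therefore hold for $\Lambda^\circ(\tau)$, with $m=m_n$ and with $m=n$.

It remains to insert the estimates. Take $m=m_n$ and $\delta=n^{-1}\exp(\frac12(\log n)^{4/5})$. Theorem 2.1 gives $|\hat\tau_n-\tau|\le\delta$ for all large $n$. For $T$ near $\tau$ and $t\ge1$, the map $T\mapsto\Psi_T(t)$ is Lipschitz, with
$$|\partial_T\Psi_T(t)|\le Cth^{-r-2}.\tag{5.3}$$
Write $\Psi_T-\Psi_\tau$ as the integral of this derivative. Fubini's theorem and the variance formula for $M$ give
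$$\mathbf E\sup_{|T-\tau|\le\delta}|\Lambda^\circ(T)-\Lambda^\circ(\tau)|\le C\delta h^{-r-2}\Big[\Big(\int_1^m\lambda\Big)^{1/2}+\int_1^m\lambda_c\Big]\le C\delta mh^{-r-2}.$$
Replacing $a$ by $\hat a_\ell$ costs at most $C\ell e^{-\ell}mh^{-r-1}$. Since $h\ge1/\log n$ for large $n$, both errors are smaller than every negative power of $\log n$. This proves Theorem 2.2. ∎

## 6. Proof of Theorem 2.3

We allow a random shape, as this is needed in Section 7. Fix $a$, $\theta$ and $\sigma^2<\infty$. Let $\Pi$ be a probability measure on a set $\mathcal G$ of 1-periodic functions $g\ge-\theta$ with $\int_0^1g=0$ and $\int_0^1g^2=\sigma^2$. Let $\mu$ be a probability measure on a compact interval $[\nu_1,\nu_2]\subset(0,\infty)$.

Write $\mathbf P_{\nu,g}$ for the law with intensity $\lambda_0(t)+g(\nu t)$. Let $\mathcal F_j$ be generated by $N$ on $[0,e^j]$. On $\mathcal F_j$, the likelihood ratio with respect to $\mathbf P_0$ is
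$$L_j(\nu,g)=\exp\Big(\int_0^{e^j}\log\Big(1+\frac{g(\nu t)}{\lambda_0(t)}\Big)N(dt)-\int_0^{e^j}g(\nu t)\,dt\Big)>0.$$
Put $\bar L_j(\nu)=\int L_j(\nu,g)\,\Pi(dg)$. For $j\le q$, independence of increments and the exponential formula give
$$\mathbf E_{\nu',g'}\big[L_q(\nu,g)\mid\mathcal F_j\big]=L_j(\nu,g)\exp\int_{e^j}^{e^q}\frac{g(\nu t)g'(\nu't)}{\lambda_0(t)}\,dt.\tag{6.1}$$
Here $g'$ is a second element of $\mathcal G$, not a derivative. Define
$$O_i(\nu,\nu',g')=\sup_{g\in\mathcal G}\Big|\int_{e^i}^{e^{i+1}}\frac{g(\nu t)g'(\nu't)}{\lambda_0(t)}\,dt\Big|.$$
Under the *joint law*, $(\nu,g)$ has distribution $\mu\otimes\Pi$, and $N$ has conditional law $\mathbf P_{\nu,g}$.

**Lemma 6.1. (A criterion for equivalence)** *Suppose that, for some $d>0$ and $A\ge0$:*

(C1) *$\mu\{\nu':O_i(\nu,\nu',g')>Ci^{-2}\}\le Ci^Ae^{-di}$ for all $i\ge1$, $\nu\in[\nu_1,\nu_2]$ and $g'\in\mathcal G$;*

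(C2) *$\sup_{j\ge1}j^{A+2}e^{-dj}\bar L_j(\nu)<\infty$ almost surely under the joint law.*

*Then the normalized mixture of the laws $\mathbf P_{\nu,g}$ over any set of positive $\mu\otimes\Pi$-measure is equivalent to $\mathbf P_0$. If $\mu$ has no atoms, every estimator of $1/\nu$ is inconsistent for almost every $(\nu,g)$.*

**Proof:** *Absolute continuity.* Fix $B>0$. Let $\Gamma_q(\nu)$ be the event that $\bar L_j(\nu)\le Be^{dj}j^{-A-2}$ for $1\le j\le q$. Put $Y_q=\int\bar L_q(\nu)\mathbf 1_{\Gamma_q(\nu)}\,\mu(d\nu)$. Dropping one indicator gives
$$\mathbf E_0Y_q^2\le\iiint\mathbf E_{\nu',g'}\big[\bar L_q(\nu)\mathbf 1_{\Gamma_q(\nu)}\big]\,\mu(d\nu')\,\Pi(dg')\,\mu(d\nu).$$
Given $\nu,\nu',g'$, let $j_*$ be the least $j\ge1$ such that $O_i\le Ci^{-2}$ for all $i\ge j$. By (C1), it is finite for $\mu$-almost every $\nu'$, and $\mu\{\nu':j_*=j\}\le Cj^Ae^{-dj}$.

Take $j=\min(j_*,q)$, enlarge $\Gamma_q$ to $\Gamma_j$, and apply (6.1). The integrand is at most
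$$CBe^{dj}j^{-A-2}\le CBe^{dj_*}j_*^{-A-2}.$$
Hence $\mathbf E_0Y_q^2\le CB\sum_jj^{-2}$, uniformly in $q$.

Let $\mathbf Q$ be the full mixture. Let $\varepsilon_B$ be the joint probability that the supremum in (C2) exceeds $B$. For $F\in\mathcal F_q$,
$$\mathbf Q(F)\le\mathbf E_0[Y_q\mathbf 1_F]+\varepsilon_B\le\sqrt{CB\,\mathbf P_0(F)}+\varepsilon_B.$$
By approximation in $\mathbf Q+\mathbf P_0$, the outer inequality holds for all events. Since $\varepsilon_B\to0$, we obtain $\mathbf Q\ll\mathbf P_0$. Thus $\mathbf Q'\ll\mathbf P_0$ for each mixture $\mathbf Q'$ in the statement.

*Equivalence.* Suppose that $\mathbf Q'(F)=0<\mathbf P_0(F)$. Split $N$ into its parts $N'$ on $[0,e^q]$ and $N''$ on $(e^q,\infty)$. Let $F_q$ be the event that $N''$ satisfies $\mathbf P_0\{N':(N',N'')\in F\}>0$.

Under each $\mathbf P_{\nu,g}$ the two parts are independent, and the law of $N'$ is equivalent to its law under $\mathbf P_0$. Hence $\mathbf Q'(F_q)=0$.

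On the other hand, Fubini's theorem gives $\mathbf P_0(F\mid\mathcal F_q)\le\mathbf P_0(F_q)$ almost surely. The left side tends to 1 on $F$, so $\mathbf P_0(\bigcup_qF_q)=1$. This contradicts $\mathbf Q'\ll\mathbf P_0$.

*Inconsistency.* Suppose that an estimator is consistent on a set of pairs of positive measure. Two parts of that set, both of positive measure, have their periods in disjoint compact intervals. Choose disjoint neighbourhoods of these intervals. Both mixtures are equivalent to $\mathbf P_0$, so the estimator lies in each neighbourhood with $\mathbf P_0$-probability tending to 1. This is impossible. ∎

**Lemma 6.2. (Most frequencies are nearly orthogonal)** *Let $\mu$ have a bounded density. Suppose that, for each $i$, all of $\mathcal G$ lies within distance $Ci^{-2}$ of a subspace $\mathcal V_i\subset L^2[0,1]$ of dimension at most $Ci^{A_0}$. Then (C1) holds with $d=1$ and $A=A_0+4$.*

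**Proof:** For $\varphi\in L^2[0,1]$, extended periodically, put
$$v(t)=\frac{\varphi(\nu t)}{\lambda_0(t)}\mathbf 1_{[e^i,e^{i+1}]}(t),\qquad G_\varphi(\nu')=\int v(t)g'(\nu't)\,dt.$$
Then $\|v\|_2^2\le Ce^{-i}\|\varphi\|_2^2$ and $|G_\varphi|\le C\|\varphi\|_2$.

Let $c_k'$ be the Fourier coefficients of $g'$, so that $G_\varphi(\nu')=\sum_{k\ne0}c_k'\hat v(-k\nu')$. The Minkowski and Cauchy–Schwarz inequalities give
$$\int_{\nu_1}^{\nu_2}|G_\varphi|^2\le\sigma^2\sum_{k\ne0}\frac1{|k|}\int_{|k|\nu_1\le|\omega|\le|k|\nu_2}|\hat v(\omega)|^2d\omega\le C\|v\|_2^2.$$
The last step holds because the sum of $1/|k|$ over $|\omega|/\nu_2\le|k|\le|\omega|/\nu_1$ is bounded uniformly in $\omega$.

If $\varphi$ runs through an orthonormal basis of $\mathcal V_i$, then $O_i\le\sigma(\sum_\varphi|G_\varphi|^2)^{1/2}+Ci^{-2}$. Markov's inequality gives $\mu\{\sum_\varphi|G_\varphi|^2>i^{-4}\}\le Ci^{A_0+4}e^{-i}$. ∎

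**Lemma 6.3. (Growth of the true likelihood)** *Under $\mathbf P_{\nu,g}$, eventually $\log L_j(\nu,g)\le\gamma j+2\sqrt j\log j$.*

**Proof:** Put $v=g(\nu t)/\lambda_0(t)$ and let $0<\varepsilon\le1$. Then
$$\log\mathbf E_{\nu,g}L_j^\varepsilon=\int_0^{e^j}\big[(1+v)^{1+\varepsilon}-1-(1+\varepsilon)v\big]\lambda_0\,dt.$$
Bernoulli's inequality bounds the bracket by $\varepsilon v^2$, so $[0,1]$ contributes $O(1)$. Since $1+v\ge at/\lambda_0$, Taylor's formula bounds the integrand by $\varepsilon(1+\varepsilon)g(\nu t)^2/(2at)$. By (3.3), the integral is at most $\varepsilon(1+\varepsilon)\gamma j+C$.

With $\varepsilon=j^{-1/2}$, Markov's inequality bounds the exceptional probability by $Cj^{-2}$, which is summable. ∎

To prove Theorem 2.3, take $\mathcal G=\{f-\theta\}$ and let $\mu$ have a bounded density. Lemma 6.2 gives (C1) with $d=1$. Since $\gamma<1$, Lemma 6.3 gives (C2). Every absolutely continuous law of $\nu$ is a countable mixture of such measures $\mu$. Lemma 6.1 therefore gives the equivalence and (i).

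In (ii), the estimator converges to the stated constant in $\mathbf P_0$-probability. It then does so under a mixture with an everywhere positive density. Hence a subsequence converges to that constant in $\mathbf P_\tau$-probability for almost every $\tau$. ∎

## 7. Proof of Theorem 2.4

**Part (i).** We have $0\le a-S_j^2\le b^{-1}\sum_{k\ge1}k|c_k|^2=O(j^{-1/2})$. Hence
$$\Phi_j(j)=V_j(j)/S_j+O(\sqrt j).$$
The integrand of $V_j(j)$ tends uniformly to zero, and (3.3) gives $\operatorname{Var}V_j(j)\sim a^2j/2$. Thus $V_j(j)/\sqrt j$ has a nondegenerate normal limit.

Along a sequence of stages in which each is the cube of the preceding one, the windows $(e^{j_3},e^j]$ are disjoint. The corresponding variables are independent. The second Borel–Cantelli lemma gives $\limsup\Phi_j(j)/\sqrt j=\infty$ almost surely.

By Lemma 4.2, the scores of the active stages are unbounded, so $J\to\infty$. By Lemma 4.1, $|\hat\nu_J-\nu|\le2\delta_J\to0$.

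For the second assertion take $m=e^{j_4}$ and $h=1/\log j$. Formulas (5.1), (5.2) and Bernstein's inequality give $\Lambda^\circ(\tau)\to\lambda_c^{(r)}(s)$ almost surely as $j\to\infty$. By (5.3), uniformly over $|T-\tau|\le C\delta_j$,
$$|\Lambda(T;j,m,h)-\Lambda^\circ(\tau)|\le Ch^{-r-2}\big(\delta_j(N([0,m])+m^2)+je^{-j}m\big)\to0.$$
Now put $j=J$.

**Part (ii).** Choose $\beta\in(\alpha,1/2)$. For $v\ge0$ and $0\le i<2^v$, let $\eta_{v,i}$ be the Haar function with values $\pm1$ on the two halves of $[i2^{-v},(i+1)2^{-v})$, extended with period 1. Let $\Pi$ be the law of
$$g=A_1\sum_{v\ge0}2^{-v\beta}\sum_{i<2^v}\epsilon_{v,i}\eta_{v,i},$$
where the $\epsilon_{v,i}$ are independent fair signs and $A_1^2\sum_v2^{-2v\beta}=2a$. Put $\theta=A_1\sum_v2^{-v\beta}$. Then $f=\theta+g$ is bounded and nonnegative, and $\gamma=1$.

A shift by $y$ changes the level $v$ term by at most $C2^{-v\beta}\min(1,\sqrt{2^v|y|})$ in $L^2$. Summing gives $\|g(\cdot+y)-g\|_2\le C|y|^\beta$. Taking $y=1/(4k_0)$ yields $\sum_{k_0\le k<2k_0}|c_k|^2\le Ck_0^{-2\beta}$, so $f\in H^\alpha$.

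The coefficient $c_1$ is a random sign series with infinitely many nonzero terms, so its law has no atoms. Thus $c_1\ne0$ and $f$ has least period 1, almost surely.

Let $\mu$ be uniform on any compact interval. Truncating the series at a level with $2^v\asymp i^{2/\beta}$ verifies the hypothesis of Lemma 6.2. It remains to prove (C2) with $d=1$.

Fix $\nu$. At stage $j$, let $v$ be the largest integer with $2^{v(1+2\beta)}\le\varepsilon_0j$, where $\varepsilon_0$ is a small constant. Consider the statistics
$$\int_1^{e^j}\frac{\eta_{v,i}(\nu t)}t\big(N(dt)-\lambda_0(t)dt\big),\qquad0\le i<2^v.$$
Under $\mathbf P_{\nu,g}$ they are independent, because their supports are disjoint. By (3.3), their means are $A_1\epsilon_{v,i}2^{-v(1+\beta)}j+O(2^{-v})$ and their variances are at most $C2^{-v}j$. For small $\varepsilon_0$ and large $j$, Chebyshev's inequality shows that each has the sign $\epsilon_{v,i}$ with probability at least $7/8$.

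Let $B_g$ be the event that at least three quarters of these signs agree with those of $g$. Hoeffding's inequality gives $\mathbf P_{\nu,g}(B_g^c)\le\exp(-2^v/32)$. For any fixed realization, it also gives $\Pi\{g:B_g\text{ occurs}\}\le\exp(-2^v/8)$. Consequently,
$$\int\mathbf E_{\nu,g}\Big[\mathbf 1_{B_g}\frac{\bar L_j(\nu)}{L_j(\nu,g)}\Big]\Pi(dg)=\mathbf E_0\big[\bar L_j(\nu)\,\Pi\{g:B_g\text{ occurs}\}\big]\le\exp(-2^v/8).$$
By Markov's inequality and the Borel–Cantelli lemma, eventually $\bar L_j(\nu)\le L_j(\nu,g)\exp(-2^v/16)$ under the joint law. Lemma 6.3 now gives
$$\log\bar L_j(\nu)\le j+2\sqrt j\log j-cj^{1/(1+2\beta)}.$$
Since $1/(1+2\beta)>1/2$, (C2) holds. Lemma 6.1 completes the proof. ∎

## 8. Proof of Theorem 2.5

Put $g=f-\theta$ and $W_p=\int_1^{e^p}t^{-1}g(\nu t)\,M(dt)$. The increments of $W$ are independent and centred. They have bounded fourth moments, and their variances tend to $2a^2$. Hence $(W_{\lfloor\ell y\rfloor}/\sqrt{2a^2\ell})_{0\le y\le1}$ converges in law to Brownian motion.

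Brownian motion attains its maximum on $[0,1]$ at a unique point $\Xi$. By Lévy's arcsine law, $\Pr(\Xi>x)=\frac2\pi\arccos\sqrt x$.

**Part (i).** Since $\sum k^2|c_k|^2<\infty$, we have $S_j=\sqrt a+O(b^{-2})$. The Cauchy–Schwarz inequality also gives $\sup|g_j-g|=O(b^{-1/2})$.

By (3.1), the integral of $(g_j-g)(\nu t)/t$ against $M$ over $(e^{j_3},e^p]$ exceeds $b$ in modulus with probability at most $2\exp(-cj^{3\kappa-1})$. Also $\mathbf P(|W_{j_3}|>b)\le2e^{-cb}$. Since $jb^{-2}\le b$, we obtain, eventually and uniformly in $p\in[j_3,j]$,
$$\Phi_j(p)=\frac{W_p}{2\sqrt a}+O(b).\tag{8.1}$$

Let $j^*$ maximize $W_p$ over $p\le\ell$. Because $\kappa<1/2$, both $j^*$ and $W_{j^*}/\ell^\kappa$ tend to infinity in probability. By Lemma 4.2, stage $j^*$ is active with probability tending to 1, and its score tends to infinity in probability. Hence $J\to\infty$ in probability.

From $\Delta_J\ge\Delta_{j^*}$, (4.3) and (8.1), with probability tending to 1,
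$$W_{p_J}\ge\max_{p\le\ell}W_p-C\ell^\kappa.$$
The invariance principle gives $\limsup\mathbf P(p_J\le x'\ell)\le\Pr(\Xi\le x')$ for $0<x'<1$. If $x'>x$ and $p_J>x'\ell$, then (4.3) gives $|\hat\tau_n-\tau|\le n^{-x}$ for large $n$. Letting $x'\downarrow x$ proves (i).

**Part (ii).** In this part take $\ell=\lceil\log n\rceil$, and drop $g$ from the notation. Let $\mu$ be the law of $1/\tau$ for $\tau$ uniform on $[\tau_1,\tau_2]$. Its density is bounded above and below on its support.

The random set $B_n=\{u\in\operatorname{supp}\mu:|T_n-1/u|\le n^{-x}\}$ has diameter at most $e^{-i_0}$, for a nonrandom integer $i_0=x\ell+O(1)$. We must bound the joint probability that $\nu\in B_n$. Put
$$Y_i=\log L_i(\nu)-i,\qquad H=\sum_{i=1}^\ell\int L_i(u)\,\mu(du),\qquad G(\nu)=\int_{|u-\nu|\le e^{-i_0}}L_\ell(u)\,\mu(du).$$
For $t\ge1$ we have $\log(1+g(\nu t)/\lambda_0(t))=g(\nu t)/(at)+O(t^{-2})$. The remainder contributes an $L^2$-bounded martingale. By (3.3), the mean of $\log L_i(\nu)$ is $i+O(1)$. Hence $\sup_i|Y_i-W_i/a|<\infty$ almost surely.

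*A lower bound for $H$.* Since $f$ is Lipschitz,
$$\mathbf E_\nu\frac{L_i(\nu)}{L_i(u)}=\exp\int_0^{e^i}\frac{(f(\nu t)-f(ut))^2}{f(ut)+at}\,dt\le\exp\big(C|u-\nu|^2e^{2i}\big).\tag{8.2}$$
The set $\{|u-\nu|\le e^{-i}\}$ has $\mu$-measure at least $ce^{-i}$. Jensen's inequality for $y\mapsto1/y$ on this set, together with (8.2), gives $\mathbf E_\nu[e^{Y_i}/H]\le C$. With probability tending to 1, therefore,
$$\max_{1\le i\le\ell}e^{Y_i}\le\ell^2H.\tag{8.3}$$

*An upper bound for $G$.* Let $i_0\le i<\ell$ and $e^{-i-1}<|u-\nu|\le e^{-i}$. By (6.1),
$$\mathbf E_\nu\frac{L_\ell(u)}{L_i(\nu)}=\exp\int_{e^i}^{e^\ell}\frac{g(ut)g(\nu t)}{\lambda_0(t)}\,dt\le C.$$
To justify the inequality, truncate the Fourier series of $g$ at degree $\ell^2$. The uniform error is $O(1/\ell)$, so the integral changes by $O(1)$. For $0<|k|,|k'|\le\ell^2$ and large $n$, we have $|ku-k'\nu|\ge e^{-i-1}$. Each remaining oscillatory integral is therefore $O(1)$, and $\sum|c_k|<\infty$.

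For $|u-\nu|\le e^{-\ell}$, the same expectation with $i=\ell$ equals 1. Each of these sets of $u$ has $\mu$-measure at most $Ce^{-i}$. Summing over them gives
$$\mathbf E_\nu\Big[G(\nu)\exp\Big(-\max_{i_0\le i\le\ell}Y_i\Big)\Big]\le C\ell.$$
With probability tending to 1, therefore,
$$G(\nu)\le\ell^2\max_{i_0\le i\le\ell}e^{Y_i}.\tag{8.4}$$

*Conclusion.* If $\nu\in B_n$, then $\int_{B_n}L_\ell\,d\mu\le G(\nu)$. Hence
$$\mathbf P\big(\nu\in B_n,\ G(\nu)\le\ell^{-2}H\big)=\mathbf E_0\int_{B_n}L_\ell(\nu)\mathbf 1\{G(\nu)\le\ell^{-2}H\}\,\mu(d\nu)\le\ell^{-2}\mathbf E_0H=\ell^{-1}.$$
Together with (8.3) and (8.4), this gives
$$\mathbf P(\nu\in B_n)\le\mathbf P\Big(\max_{i_0\le i\le\ell}Y_i\ge\max_{1\le i\le\ell}Y_i-6\log\ell\Big)+o(1).$$
Apply the invariance principle for each $\nu$, and then Fatou's lemma. The upper limit of the right side is at most $\Pr(\Xi\ge x)$, as required. ∎

## 9. Proof of Theorem 2.6

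**Part (i).** The set of frequencies at which the estimator is consistent is Borel. Suppose that its dimension exceeds some $d>\gamma$. Frostman's lemma [13, Theorem 8.8] gives a probability measure $\mu$ on a compact subset with $\mu(I)\le C|I|^d$ for all intervals $I$. Take $\mathcal G=\{f-\theta\}$. Lemma 6.3 gives (C2).

For (C1), truncate the Fourier series at degree $k_0=\lceil i^{2/\alpha}\rceil$. The remainder has $L^2$-norm $O(i^{-2})$, so $O_i$ changes by $O(i^{-2})$. The truncated integral is at most
$$Ck_0^2e^{-i}\Big/\min_{0<|k|,|k'|\le k_0}|k\nu-k'\nu'|.$$
This is $O(i^{-2})$ unless $\nu'$ lies in one of $4k_0^2$ intervals of length at most $2k_0^2i^2e^{-i}$. Thus (C1) holds for some $A$. Since $\mu$ has no atoms, Lemma 6.1 gives a contradiction.

**Part (ii).** Choose $d'$ with $\dim E<d'<d$. For each $i\ge1$, cover $\{1/\tau:\tau\in E\}$ by closed intervals $I$ of lengths $e^{-j}$, $j\ge i$, with $\sum|I|^{d'}\le2^{-i}$. Let $U_j$ be the union of all these intervals of length $e^{-j}$, intersected with $[1/j,j]$. Then $n_j(U_j)\le e^{d'j}$. For $\tau\in E$, the frequency $\nu$ belongs to infinitely many $U_j$.

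In Step 1, maximize over $U_j$ and use the threshold $j\sqrt{d\hat a_j}$. A stage with empty $U_j$ is inactive. Report $1/\hat\nu_j$ from the last active stage $j\le\ell$.

By Lemma 3.3, the noise on $U_j$ is at most $j\sqrt{ad'}(1+o(1))$. Every large active stage therefore satisfies (4.1), and hence $|\hat\nu_j-\nu|\le2\delta_j$. Finally, $R_j(\nu)=S_jj+O(j^{3/4})$ and $S_j^2\to a\gamma>ad$. Every large stage with $\nu\in U_j$ is thus active, which proves (ii). ∎
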